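\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tb}{\widetilde\beta}

\title{\bf A Cube-Root Law for Support Discovery by\\ Adaptive Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Iterative Hard Thresholding (AIHT) fits a sparse quantile regression online by screening candidate coordinates and postponing the sparse projection. Its guarantees begin after a burn-in period of unknown length. We determine this length, up to logarithmic factors, for median regression with standard Gaussian covariates and one observation per update. With nonincreasing step sizes, the best tuning needs $(s_0^2p)^{1/3}$ observations to reach constant accuracy, where $p$ is the dimension and $s_0\le p^{1/4}$ is the sparsity. The lower bound holds even if an oracle that knows the target retunes the schedule before every epoch. For fixed $s_0$, screening $m$ candidates costs $p/m+\sqrt m$ observations, and thresholding at every step costs $p^{2/3}$. Thus delay and screening each give a polynomial gain. The monotonicity condition cannot be removed, since increasing step sizes reach the same accuracy after $O(s_0\log^2p)$ observations.
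\end{abstract}

\section{Introduction}

A simple way to learn a sparse model from a data stream is to take one stochastic gradient step per observation and occasionally delete the small coefficients \citep{langford}. Consider the model
\begin{equation}\label{model}
Y_t=X_t^\top\beta^*+\varepsilon_t,\qquad \beta^*\in\mathbb R^p,\qquad \|\beta^*\|_0=s_0\ll p .
\end{equation}
For quantile regression in this model, \citet{zhoulin} proposed Adaptive Iterative Hard Thresholding (AIHT). At the start of each epoch, AIHT adds $m$ candidate coordinates to the current support. It updates these coordinates together with the support, and keeps the $s$ largest when the epoch ends. Zhou and Lin prove logarithmic regret once the iterate is near $\beta^*$ and its working set covers the true support. The cost of getting there enters their bound as an unspecified constant.

This leaves a basic question. How many observations does AIHT need to find the signal, and how many candidates should it screen? We answer it for the model of their main experiment, which has standard Gaussian covariates, the median check loss, and a subgradient computed from one observation (window length $W=1$).

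Other streaming methods depend only logarithmically on $p$, but they gather evidence outside the iterate. They use dense gradient sums or summary statistics \citep{agarwal,swl,szz}, or large mini-batches \citep{murata}. The closest work is the analysis of Kaczmarz iterations with periodic thresholding by \citet{jeong}. For sub-Gaussian rows, their guarantee takes a very small inner step and multiplies the accumulated displacement by a large second step size before thresholding. AIHT has no such rescaling. On the negative side, polynomial lower bounds are known for rotation-invariant algorithms \citep{ng} and for algorithms with little memory \citep{shamir,sd}. AIHT with a large candidate set belongs to neither class. We know of no earlier result that determines its dependence on $p$.

We make three contributions. First, we prove a cube-root law: over all tunings with nonincreasing step sizes, the optimal burn-in is $(s_0^2p)^{1/3}$ up to logarithms. Second, we find the exact exponents when the candidate size is fixed or the delay is removed. For fixed $s_0$, the results are as follows.
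\begin{center}
\begin{tabular}{ll}
\hline
Tunings with nonincreasing step sizes & Optimal burn-in, up to logarithms\\
\hline
No delay (threshold at every step) & $p^{2/3}$\\
No screening ($m=p$) & $p^{1/2}$\\
$m$ candidates per epoch & $p/m+\sqrt m$\\
Unrestricted & $p^{1/3}$, attained at $m\approx p^{2/3}$\\
\hline
\end{tabular}
\end{center}
The term $p/m$ is the cost of a blind search, familiar from the memory bounds above. The term $\sqrt m$ has a different cause: candidates under trial add noise to the residual by which they are judged. Third, we show that the polynomial cost disappears when the step sizes may increase.

\section{Methodology}\label{sec:method}

This section defines the tunings under study, gives an exact form of the update, and lists the schedules used for the upper bounds.

\subsection{Notation and preliminaries}

Write $S=\supp(\beta^*)$, $\Delta_t=\beta_t-\beta^*$ and $r_t=\|\Delta_t\|_2$. Coordinates in $S$ are \emph{signals} and the others are \emph{nulls}. The operator $H_s$ keeps the $s$ entries of largest magnitude, and is the identity if $s\ge p$. The operator $P_A$ keeps the entries in $A$. Throughout, the $X_t$ are i.i.d.\ $N(0,I_p)$, and the $\varepsilon_t$ are i.i.d.\ and independent of the covariates.

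Let $\xi_t=1$ if $Y_t>X_t^\top\beta_t$ and $\xi_t=-1$ otherwise. The median subgradient is $-\xi_tX_t/2$, and we absorb the factor $1/2$ into the step size. The algorithm starts at $\beta_1=0$. Epoch $j$ starts at time $\tau_j$ and has $k_j$ steps. Its \emph{candidates} $C_j$ are the $m_j$ zero coordinates of $\beta_{\tau_j}$ with the largest $|X_{\tau_j,i}|$, or all zero coordinates if there are fewer. During the epoch,
\begin{equation}\label{update}
\tb_{t+1}=\beta_t+\eta_t\xi_tP_{A_j}X_t,\qquad A_j=\supp(\beta_{\tau_j})\cup C_j .
\end{equation}
At the last step of the epoch $\beta_{t+1}=H_s(\tb_{t+1})$, and otherwise $\beta_{t+1}=\tb_{t+1}$.

A \emph{schedule} fixes $s$ and, before each epoch, chooses $k_j\ge1$, $m_j\in\{1,\dots,p\}$, and positive step sizes for that epoch. These choices may depend on the whole past, on a random seed, and on $\beta^*$. The schedule is \emph{decaying} if $\eta_1\ge\eta_2\ge\cdots$. This covers Algorithm~1 of \citet{zhoulin} with $W=1$, including its phase diagnostic and mass cap, whenever the step size does not rise at the phase switch. For $0<\delta\le1/2$, the \emph{burn-in time} is
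\[
T_\delta=\inf\{t\ge0:\ \|\beta_{t+1}-\beta^*\|_2\le\delta\}.
\]
Let $\F_t$ be generated by the seed and $(X_u,\varepsilon_u)_{u\le t}$, and put $L=\sqrt{20\log p}$.

\subsection{Drift and noise within an epoch}

Let $v_t=-\Delta_t/r_t$, with $v_t$ a fixed unit vector if $r_t=0$, and let $Z_t=X_t^\top v_t$. Let $\omega_t=1$ if $\varepsilon_t>0$ and $\omega_t=-1$ otherwise. A reflection coupling splits the update into exact Gaussian noise and a scalar pull toward $\beta^*$.

\begin{lemma}[Exact decomposition]\label{lem:dec}
Put $h_t=2|Z_t|\mathbf 1\{\xi_t\ne\omega_t\}$ and $c_t=\eta_th_t/r_t$, with $c_t=0$ if $r_t=0$. Then $\xi_tX_t=G_t+h_tv_t$, where $G_t\sim N(0,I_p)$ is independent of $\F_{t-1}$. Hence, for $i\in A_j$,
\begin{equation}\label{rec}
\tb_{t+1,i}=(1-c_t)\beta_{t,i}+c_t\beta_i^*+\eta_tG_{t,i}.
\end{equation}
\end{lemma}

\begin{lemma}[Trajectory of one coordinate]\label{lem:path}
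Suppose that $i$ is updated at steps $a,\dots,u-1$, is not deleted between them, and $c_t\le1$ at these steps. With $\Pi_{a,u}=\prod_{t=a}^{u-1}(1-c_t)$,
\[
\bigl|\tb_{u,i}-\Pi_{a,u}\beta_{a,i}-(1-\Pi_{a,u})\beta_i^*\bigr|
\le\max_{a\le t<u}\Bigl|\sum_{w=t}^{u-1}\eta_wG_{w,i}\Bigr| .
\]
\end{lemma}

The pull $c_t$ is of order at most $\eta_t/r_t$, which suggests the following informal calculation. A signal of size $s_0^{-1/2}$ needs $k\approx s_0$ steps to stand out from the noise. In that time, $m$ null candidates contribute $\eta\sqrt{mk}$ to $r_t$, so the pull weakens unless $m\lesssim1/(\eta^2k)$. Searching all coordinates then takes $kp/m\gtrsim\eta^2s_0^2p$ steps, and growing the signals to full size takes another $1/\eta$. The search favors small steps and the growth favors large ones, but the search comes first. A decaying schedule must compromise, at a cost of $(s_0^2p)^{1/3}$.

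\subsection{Two constant-step schedules}\label{sec:sched}

Let $q=\PP(|\varepsilon_t|<\delta)$ and define
\begin{equation}\label{const}
\mu=\frac q{14},\qquad b=\log\frac4\delta,\qquad \kappa=\frac{\delta}{4\sqrt{s_0}},\qquad
k=\Bigl\lceil\Bigl\{\frac{8(1+b)L}{\mu\kappa}\Bigr\}^2\Bigr\rceil .
\end{equation}
Thus $k$ has order $s_0\log p$. For an integer $n$, both schedules use
\begin{equation}\label{tuning}
s=ns_0,\qquad \eta_t\equiv\eta=\frac{b}{\mu nk}.
\end{equation}
The \emph{delayed schedule} has $k_j\equiv k$, $m_j\equiv m$, and
$n=\lceil\max\{3p\log p/m,\ \sqrt{m/s_0},\ 36L^4\}\rceil$.
The \emph{every-step schedule} has $k_j\equiv1$, $n=\lceil p^{2/3}L^7\rceil$, and $m_j\equiv\lfloor\sqrt n/L^7\rfloor$.

The working sparsity in \eqref{tuning} is much larger than $s_0$. Retained nulls wander away from zero and can block new entries. With many spare places, some of them are always close to zero.

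\section{Main Theory}\label{sec:main}

We state the upper bounds, the lower bounds, and then their consequences. All proofs are in the Appendix.

\subsection{Assumptions}

\begin{description}
\item[(A1)] $\|\beta^*\|_2\le1$ and $q=\PP(|\varepsilon_t|<\delta)>0$.
\item[(A2)] Every nonzero entry of $\beta^*$ equals $\pm\theta$, where $\theta=s_0^{-1/2}$.
\end{description}
The upper bounds use only (A1), which requires neither noise moments nor a minimum signal strength. The lower bounds use only (A2). They hold for every noise distribution, including zero noise.

\subsection{Upper bounds on the burn-in}

\begin{theorem}[Burn-in with a constant step size]\label{thm:upper}
Assume {\rm (A1)}. Each statement below holds with probability at least $1-1/p$ for $p\ge p_0$.

{\rm (i)} For every $1\le m\le p$, the delayed schedule satisfies
\[
T_\delta\le Cs_0\log p\,\Bigl\{\frac{p\log p}{m}+\sqrt{\frac m{s_0}}+\log^2p\Bigr\},
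\]
where $C$ and $p_0$ depend only on $(\delta,q)$.

{\rm (ii)} The every-step schedule satisfies $T_\delta\le Cp^{2/3}\log^5p$, where $C$ and $p_0$ depend only on $(\delta,q,s_0)$.
\end{theorem}

\subsection{Lower bounds for adaptive schedules}

\begin{theorem}[Limits of decaying schedules]\label{thm:lower}
Assume {\rm (A2)}. There is an absolute constant $C$ such that the following hold for every decaying schedule, with any working sparsity, and every integer $T\ge s_0$.

{\rm (i)} Without further conditions,
\begin{equation}\label{lower}
\PP(T_{1/2}\le T)\le C\,\frac{T^2\log^4p}{p}+C\,\frac{T^3\log^7p}{s_0^2\,p}.
\end{equation}

{\rm (ii)} If $m_j\ge T^2\log^5p/s_0$ for all $j$, the second term in \eqref{lower} can be omitted.

{\rm (iii)} If $m_j\le m$ for all $j$, then $\PP(T_{1/2}\le T)\le4Tm/p$.

{\rm (iv)} If $k_j=1$ for all $j$, then $\PP(T_{1/2}\le T)\le CT^{3/2}\log^6p/p$.
\end{theorem}

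Say that a class of schedules has \emph{burn-in complexity} $\widetilde\Theta(f)$ if, for some $C$, one of its members has $T_{1/2}\le f\log^Cp$ and every member has $T_{1/2}\ge f/\log^Cp$. Both statements must hold with probability tending to one as $p\to\infty$, the second uniformly over the class.

\begin{corollary}[Cube-root law]\label{cor}
Assume {\rm (A2)}, and fix a noise distribution with $\PP(|\varepsilon_t|<1/2)>0$.

{\rm (i)} If $s_0\le p^{1/4}$, decaying schedules have burn-in complexity $\widetilde\Theta\{(s_0^2p)^{1/3}\}$.

{\rm (ii)} If $s_0$ is fixed, decaying schedules with $m_j\equiv m$ have burn-in complexity $\widetilde\Theta(p/m+\sqrt m)$.

{\rm (iii)} If $s_0$ is fixed, decaying schedules with $k_j\equiv1$ have burn-in complexity $\widetilde\Theta(p^{2/3})$.
\end{corollary}

\paragraph{Remarks.}
\citet{zhoulin} argue from one-step entry barriers that delay should help discovery. The corollary confirms this and measures the gain. It also shows that adaptive timing gains at most logarithmic factors during burn-in, because the optimum is attained with a fixed period and a constant step. The best candidate size is about $(s_0p^2)^{1/3}$, far above the sparsity-scale choice that they suggest for their sliding-window analysis.

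\subsection{Regret}

When $W=1$, the regret is $\mathcal R_T=\frac12\sum_{t\le T}(|Y_t-X_t^\top\beta_t|-|\varepsilon_t|)$. By the symmetry of $Z_t$, its $t$th term has conditional mean $\frac12\E\{(r_t|Z_t|-|\varepsilon_t|)_+\mid\F_{t-1}\}$. This is nonnegative, and is bounded away from zero while $r_t>1/2$. Hence $\E\mathcal R_T\ge c\,\E\min(T,T_{1/2})$, where $c>0$ depends on the noise. In the setting of Corollary~\ref{cor}(i), Theorem~\ref{thm:lower} gives, for every decaying schedule and large $p$,
\[
\E\mathcal R_T\ge c'\min\{T,\ (s_0^2p)^{1/3}/\log^3p\}.
\]
So a regret bound that is logarithmic in $T$ must be polynomial in $p$. This does not conflict with the theory of \citet{zhoulin}, which concerns longer windows and the period after burn-in.

\section{AIHT with Increasing Step Sizes}\label{sec:warm}

The calculation in Section~\ref{sec:method} suggests searching with a small step and growing with a large one. Take $s=s_0$, $m_j\equiv p$ and $J=\lceil\log_2\sqrt p\,\rceil$. Divide time into blocks $g=0,\dots,J$ of $k$ steps each, with $k$ as in \eqref{const}. Block $g$ uses the step size $\eta^{(g)}=2^{g-J}b/(\mu k)$. Block $0$ is a single epoch, and all later epochs have length one.

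\begin{theorem}[Warm-up]\label{thm:warm}
Under {\rm (A1)}, this schedule satisfies $T_\delta\le Cs_0\log^2p$ with probability at least $1-1/p$ for $p\ge p_0$. The constants depend only on $(\delta,q)$.
\end{theorem}

\paragraph{Interpretation.}
This schedule keeps the thresholding pattern of Zhou and Lin, a long wait followed by frequent projections, and reverses the order of their step sizes. Benefits of warm-up have been derived from generalized smoothness conditions, for example by \citet{alimisis}. Here the benefit comes from keeping untested coordinates small.

\section{Conclusion}

With one observation per update and nonincreasing step sizes, the burn-in of AIHT follows a cube-root law, and both screening and delay are needed to attain it. The results concern the first time that constant accuracy is reached, and we have not optimized constants or logarithms. We have not treated windows $W>1$, other quantile levels, correlated designs, or the optimality of the upper bound when $s_0>p^{1/4}$.

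\appendix
\section{Theoretical Proofs}

Throughout, $p$ is large. In Theorem~\ref{thm:lower}, bounded $p\ge2$ is covered by enlarging $C$. Almost surely, the updated entries of $\tb_t$ are nonzero and have distinct magnitudes.

Let $I_t=\mathbf 1\{\omega_tZ_t\le-1,\ |\varepsilon_t|<\delta\}$. These variables are i.i.d.\ with mean at least $q/7=2\mu$. Each instance of the following bounds fails with probability at most $2p^{-10}$.
\begin{description}
\item[(C1)] $|w^\top X_t|\le L\|w\|_2$ for an $\F_{t-1}$-measurable $w$. In particular, $|Z_t|\le L$ and $|X_{t,i}|\le L$.
\item[(C2)] $|\sum_{t=a}^u\lambda_tG_{t,i}|\le L\sqrt V$ for predictable weights with $\sum_t\lambda_t^2\le V$, where $V$ is $\F_{a-1}$-measurable.
\item[(C3)] $\|X_{t,N}\|_2^2\ge2|N|/3$ for an $\F_{t-1}$-measurable set with $|N|\ge360\log p$.
\item[(C4)] Under (A1), $\sum_{t=a}^{u-1}I_t\ge\mu(u-a)$ for $u-a\ge k$.
\end{description}
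Bound (C3) follows from $\PP(\chi^2_d\le d-2\sqrt{dx})\le e^{-x}$ \citep[Lemma~1]{lm}, and the others are Chernoff bounds. A proof with horizon $T\le p^3$ uses $O(pT^2)$ instances. The \emph{good event}, on which all of them hold, has probability $1-O(p^{-3})$. Pathwise statements below are made on this event, and probabilities are never conditioned on it.

\subsection*{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Set $G_t=\omega_tZ_tv_t+\xi_t(X_t-Z_tv_t)$ and condition on $\F_{t-1}$. The residual is $r_tZ_t+\varepsilon_t$, so $\xi_t$ is a function of $(Z_t,\varepsilon_t)$. Given this pair, $\xi_t(X_t-Z_tv_t)$ is standard Gaussian on $v_t^\perp$. Also $\omega_tZ_t\sim N(0,1)$, so $G_t\sim N(0,I_p)$. Finally, $\xi_tX_t-G_t=(\xi_t-\omega_t)Z_tv_t$. If $\xi_t\ne\omega_t$, then $Z_t$ has the sign of $\xi_t$, and so $(\xi_t-\omega_t)Z_t=2|Z_t|$.
\end{proof}

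\begin{proof}[Proof of Lemma~\ref{lem:path}]
By \eqref{rec}, the difference equals $\sum_{t=a}^{u-1}\Pi_{t+1,u}\eta_tG_{t,i}$. The weights $\Pi_{t+1,u}$ lie in $[0,1]$ and are nondecreasing in $t$. Summation by parts writes the difference as a convex combination of the tail sums $\sum_{w=t}^{u-1}\eta_wG_{w,i}$.
\end{proof}

If $r_t>\delta$ and $I_t=1$, then $\xi_t\ne\omega_t$ and $h_t\ge2$. Therefore
\begin{equation}\label{cbounds}
r_t>\delta\ \Longrightarrow\ c_t\le2L\eta_t/\delta,
\qquad\qquad
\delta<r_t\le2\ \Longrightarrow\ c_t\ge\eta_tI_t .
\end{equation}

\subsection*{Retention of large coordinates}

Call $i$ \emph{large} if $|\beta_i^*|\ge\kappa$. The other entries of $\beta^*$ have total norm at most $\delta/4$. A \emph{run} of $i$ starts when $i$ becomes a candidate and ends when it is deleted. Its length is its number of updates. We keep the support of $\beta_{\tau_j}$ in $s$ \emph{slots}. At each thresholding, surviving occupants keep their slots and surviving candidates take free ones.

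\begin{lemma}[Retention]\label{lem:ret}
Assume {\rm (A1)} and \eqref{tuning}, with $n\ge36L^4$, $T=2nk\le p^3$, $m_j\le n^2s_0$ and $k_j\le k$. Put $\Lambda=\eta L\sqrt k$. Outside an event of probability $O(p^{-2})$, the inequality $T_\delta>T$ implies the following.

{\rm (a)} $\eta I_t\le c_t\le2L\eta/\delta\le1$ for $t\le T$.

{\rm (b)} At all times up to $T+1$, before and after thresholding, at least $s_0\sqrt n/6$ slots hold no null of magnitude above $2\Lambda$.

{\rm (c)} Some large coordinate has no run of length at least $k$ that starts by time $nk$.
\end{lemma}

\begin{proof}
(a) By \eqref{const}, $\eta L\le bL/(\mu\sqrt k)\le\kappa/8$. So \eqref{cbounds} gives the upper bounds on $c_t$. For a time $u\le T+1$, let $a_i\le u$ be the last time at which coordinate $i$ was zero. At most $s$ coordinates have $u-a_i>k$, and at most $n^2s_0$ others have $a_i<u$. By Lemma~\ref{lem:path} and (C2),
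\begin{equation}\label{err}
\Delta_{u,i}=-\Pi_{a_i,u}\beta_i^*+e_i,\qquad
\|e\|_2^2\le\eta^2L^2(sT+n^2s_0k)=\frac{3b^2L^2s_0}{\mu^2k}\le\frac{\delta^2}{16}.
\end{equation}
Thus $r_u\le2$, and \eqref{cbounds} gives the lower bound.

(b) If slot $\sigma$ holds $i$ at step $t$, set $\gamma_{t,\sigma}=\operatorname{sign}(\beta_{t,i})G_{t,i}$. If it is empty, let $\gamma_{t,\sigma}$ be a fresh standard normal variable. Occupants and signs are predictable, so all the $\gamma_{t,\sigma}$ are i.i.d.\ $N(0,1)$. Define independent Lindley recursions by
\[
R_{1,\sigma}=0,\qquad R_{t+1,\sigma}=(R_{t,\sigma}+\eta\gamma_{t,\sigma})_+ .
\]
A null takes a slot with magnitude at most $\Lambda$, by Lemma~\ref{lem:path}. While it stays there,
\[
|\tb_{t+1,i}|=\bigl|(1-c_t)|\beta_{t,i}|+\eta\gamma_{t,\sigma}\bigr|
\le\max\{|\beta_{t,i}|+\eta\gamma_{t,\sigma},\ \eta L\}.
\]
By induction, a null in slot $\sigma$ at time $t$ has magnitude at most $\Lambda+R_{t,\sigma}$.

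The variable $R_{t,\sigma}$ has the law of the maximum of a Gaussian random walk with at most $T$ steps. By the Brownian reflection principle, it is stochastically at most $\eta\sqrt T\,|N(0,1)|$. Hence $\PP(R_{t,\sigma}\le\Lambda)\ge1/(3\sqrt n)$. At a given time, at least $s_0\sqrt n/6$ slots satisfy $R_{t,\sigma}\le\Lambda$, except with probability $e^{-\sqrt n/24}\le p^{-5}$. A union bound over $t$ proves (b).

(c) Null candidates have magnitude at most $\Lambda$. By (b), at most $s-s_0$ nulls exceed $2\Lambda$ at any thresholding. So every coordinate above $2\Lambda$ survives. Suppose that a run of a large coordinate $i$ starts at $a$ and includes step $u-1$, where $u-a\ge k$. Since $1-e^{-x}\ge x/(1+x)$ and $\mu\eta T=2b$, part (a) and (C4) give $1-\Pi_{a,u}\ge\mu\eta(u-a)/(1+2b)$. By Lemma~\ref{lem:path},
\[
|\tb_{u,i}|\ge\frac{\kappa\mu\eta(u-a)}{1+2b}-\eta L\sqrt{u-a}\ge3\Lambda .
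\]
Such a run therefore continues through time $T+1$. If every large coordinate had one that started by time $nk$, each would satisfy $\Pi_{a_i,T+1}\le e^{-b}=\delta/4$. Then \eqref{err} would give $r_{T+1}\le3\delta/4$, contradicting $T_\delta>T$.
\end{proof}

\subsection*{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both schedules satisfy the conditions of Lemma~\ref{lem:ret}, and $T=2nk$ obeys the stated bounds. It suffices to rule out conclusion (c).

(i) Every run has length at least $k$. A zero coordinate becomes a candidate with conditional probability at least $m/p$ in each epoch. The probability that some signal is never a candidate in the first $n$ epochs is at most $s_0e^{-nm/p}\le p^{-2}$.

(ii) Write $m=m_j$, and suppose that $T_\delta>T$. We first show that every coordinate of magnitude above $\eta$ survives thresholding. Let $\ell=\lceil L^2k\rceil=O(L^4)$. Call a slot \emph{low} at time $a$ if it is empty or holds a null $i$ with $|\beta_{a,i}|\le2\Lambda$. By Lemma~\ref{lem:ret}(b), there are at least $\sqrt n/7$ low slots. Since $\Lambda\le\eta\sqrt\ell$, their occupants satisfy
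\[
\Bigl|\beta_{a,i}+\eta\sum_{t=a}^{a+\ell-1}G_{t,i}\Bigr|\le\eta/2
\]
independently given $\F_{a-1}$, each with probability at least $c/L^2$. We have $m(\ell+1)=O(\sqrt n/L^3)$. By a Chernoff bound, outside an event of probability $p^{-3}$, for every $a$ at least $m(\ell+1)$ low slots are empty or satisfy this inequality.

Each thresholding changes the contents of at most $m$ slots. For an unchanged low slot, the terms $c_t\beta_{t,i}$ in \eqref{rec} sum to $O(\eta^2L^{10})=o(\eta)$ over the $\ell$ steps. So just before the thresholding at step $a+\ell-1$, at least $m$ slots are empty or hold a magnitude of at most $\eta$. During the first $\ell$ steps the same holds because $m$ slots are empty. There are only $m$ candidates, so at most $s$ coordinates exceed $\eta$, and all of them survive.

Now fix a large coordinate, say with $\beta_i^*>0$. Define $\lambda$ by $\PP(|N(0,1)|>\lambda)=m/(4p)$, so that $\lambda\to\infty$. Outside an event of probability $p^{-3}$, no $X_t$ with $t\le T$ has more than $m$ entries above $\lambda$ in magnitude. An \emph{attempt} at a time $a$ with $\beta_{a,i}=0$ succeeds if
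\[
G_{a,i}>\lambda
\qquad\text{and}\qquad
\sum_{t=a+1}^u(\kappa I_t+G_{t,i})>-\lambda/2\quad\text{for }a<u<a+k .
\]
By Cauchy--Schwarz and Hoeffding's lemma, $\exp\{-\mu\kappa\sum_t(\kappa I_t+G_{t,i})\}$ is a supermartingale. The second condition thus fails with conditional probability at most $e^{-\mu\kappa\lambda/2}\le1/2$. So an attempt succeeds with conditional probability at least $m/(16p)$.

On success, $\xi_aX_{a,i}\ge G_{a,i}>\lambda$, so $i$ is a candidate. By \eqref{rec} and Lemma~\ref{lem:ret}(a), its value after each of its first $k$ updates is at least $\eta\lambda/2-o(\eta)>\eta$. Hence its run has length at least $k$.

Make an attempt at time $1$, and make each later attempt at the first zero of coordinate $i$ at least $k$ steps after the previous one. If no run of length at least $k$ starts by time $nk$, successive attempts are at most $2k$ apart, and the first $\lfloor n/2\rfloor$ of them all fail. This has probability at most $(1-m/(16p))^{\lfloor n/2\rfloor}\le p^{-3}$, because $nm/p\asymp L^{7/2}$. A union bound over the large coordinates finishes the proof.
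\end{proof}

\subsection*{Large working sparsity}

For the lower bounds, assume (A2), fix $T\ge s_0$, and put $d=\lceil L^7T\rceil$. We may assume $d\le p/8$, since otherwise parts (i), (ii) and (iv) of Theorem~\ref{thm:lower} are trivial. Because $\frac12(7/8)^2>1/4$,
\begin{equation}\label{half}
r_t\le1/2\ \Longrightarrow\ \text{more than half of the signals have }|\beta_{t,i}|>\theta/8 .
\end{equation}

\begin{lemma}[Large supports learn slowly]\label{lem:big}
If $s>d$, then $\PP(T_{1/2}\le T)\le20d/p+O(p^{-3})$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\theta^2\cos^2\{\pi x/(2\theta)\}$. Then $(\psi')^2\le\pi^2\psi$, $\psi''\ge-\pi^2/2$, and $\psi(x)\le(\pi^2/4)(x\pm\theta)^2$. Define
\[
\Psi(\beta)=\sum_{i\in S}\psi(\beta_i)+\max_{N\subseteq S^c,\ |N|=d-s_0}\|\beta_N\|_2^2 .
\]
Then $r_t\le1/2$ implies $\Psi(\beta_t)\le\pi^2/16<0.7$. Thresholding cannot decrease $\Psi$, because $\psi$ is maximal at zero and the $d-s_0$ largest nulls survive.

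Let $t_0$ be the start of the first epoch with $|A_j|\ge d$. This condition is decided before the epoch begins. Nothing is deleted before $t_0$, so the earlier epochs have fewer than $d$ candidates in total. A given signal is among them with probability at most $2d/p$. By Markov's inequality, with probability at least $1-20d/p$, nine tenths of the signals are zero up to time $t_0$. In that case $\Psi(\beta_t)\ge0.9$ for $t\le t_0$.

For $t\ge t_0$, let $N$ index the $d-s_0$ largest nulls of $\beta_t$, with ties broken by index. The second term of $\Psi(\tb_{t+1})$ is at least $\|\beta_{t,N}+\eta_t\xi_tX_{t,N}\|_2^2$. For $t>t_0$ this holds because $N\subseteq\supp(\beta_t)$. For $t=t_0$, there are at least as many null candidates as zero entries in $N$, and they have the largest $|X_{t,i}|$ among zero nulls.

Let $w_i=\psi'(\beta_{t,i})$ on $S$, $w_i=2\beta_{t,i}$ on $N$, and $w_i=0$ elsewhere. This vector is predictable and satisfies $\|w\|_2^2\le\pi^2\Psi(\beta_t)$. It is supported on $\supp(\beta_t)$ because $\psi'(0)=0$. Taylor's theorem, (C1) and (C3) give
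\begin{align*}
\Psi(\beta_{t+1})
&\ge\Psi(\beta_t)-\eta_t|w^\top X_t|+\eta_t^2\bigl(\|X_{t,N}\|_2^2-\tfrac{\pi^2}4\|X_{t,S}\|_2^2\bigr)\\
&\ge\Psi(\beta_t)-\pi L\eta_t\sqrt{\Psi(\beta_t)}+\eta_t^2d/2
\ \ge\ \Bigl(1-\frac{\pi^2L^2}{2d}\Bigr)\Psi(\beta_t).
\end{align*}
Since $L^2T/d\le L^{-5}$, the potential stays above $0.8$ through time $T+1$.
\end{proof}

\subsection*{Epochs with many candidates}

Assume now that $s\le d$ and that the schedule is decaying. Condition on the past at the start of an epoch. In this part and in the proof of Theorem~\ref{thm:lower}(i)--(ii), $m$ denotes the actual number of candidates of the epoch, and its steps up to the horizon $T$ are renumbered $1,\dots,k$. Let $x_u$ be the iterate after $u$ steps, before any thresholding. Put $V_u=\sum_{w\le u}\eta_w^2$ and $\Gamma=\sum_{u=2}^kc_u$.

\begin{lemma}[Interference among candidates]\label{lem:wide}
Suppose that $m\ge4d$. On the good event, the following hold.

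{\rm (a)} $\|x_u-\beta^*\|_2^2\ge mV_u/8$ for $1\le u\le k$.

{\rm (b)} $\Gamma\le8L^{-5/2}$ and $\Gamma\le16L\sqrt{V_k}/(\eta_k\sqrt m)$.

{\rm (c)} If $\sqrt{V_u}\le\theta/(32L)$, every candidate has $|x_{u,i}|\le\theta/12$.

{\rm (d)} For each signal $i$ that is zero at the start, there is an event $\mathcal E_i$ of conditional probability at most $Cd/p$ with the following property. If $\theta\Gamma\le\sqrt{V_k}/(4L)$ and $i\in\supp H_s(x_k)$, then $\mathcal E_i$ occurs.
\end{lemma}

\begin{proof}
(a) Let $N$ be the set of null candidates, so $|N|\ge m-s_0\ge3m/4$. By (C3), $\|X_{u,N}\|_2^2\ge m/2$ for $u\ge2$. This also holds for $u=1$, by comparison with a fixed set of $m-s_0$ zero nulls. With $E_u=\|x_{u,N}\|_2^2$ and $E_0=0$, (C1) gives
\[
E_u\ge E_{u-1}-2L\eta_u\sqrt{E_{u-1}}+m\eta_u^2/2\ge(1-4L^2/m)E_{u-1}+m\eta_u^2/4 .
\]
The claim follows from $(1-4L^2/m)^T\ge1/2$.

(b) The steps are nonincreasing, so $V_u\le2V_{u-1}$ and $V_u\ge u\eta_u^2$ for $u\ge2$. By (a), $c_u\le8L\eta_u/\sqrt{mV_u}$. Summing gives $\Gamma\le16L\sqrt{T/m}\le8L^{-5/2}$. For the second bound, use $\eta_u\le\eta_u^2/\eta_k$ and $\sum_u\eta_u^2/\sqrt{V_u}\le2\sqrt{V_k}$.

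(c) Put $M_{u,i}=\eta_1\xi_1X_{1,i}+\sum_{w=2}^u\eta_wG_{w,i}$, so that $|M_{u,i}|\le2L\sqrt{V_u}$. For a candidate, \eqref{rec} gives $x_{u,i}-M_{u,i}=\sum_{w=2}^uc_w(\beta_i^*-x_{w-1,i})$. Thus $D=\max_{w\le u}|x_{w,i}-M_{w,i}|$ satisfies $D\le\Gamma(\theta+2L\sqrt{V_u}+D)$. As $\Gamma\le1/2$,
\begin{equation}\label{close}
|x_{u,i}-M_{u,i}|\le2\Gamma(\theta+2L\sqrt{V_u}).
\end{equation}
Together with (b), this proves (c).

(d) Let $\mathcal Z$ be the set of nulls that are zero at the start, so $|\mathcal Z|\ge p/2$. For $l\in\mathcal Z\cup\{i\}$, write
\[
M_{k,l}=\sqrt{V_k}\,(\alpha U_l+\alpha'Q_l),\qquad U_l=\xi_1X_{1,l},\qquad \alpha=\eta_1/\sqrt{V_k},\qquad \alpha'=\sqrt{1-\alpha^2}.
\]
If $k=1$, the $Q_l$ are omitted. The sign $\xi_1$ does not depend on $X_{1,\mathcal Z}$. Hence $(U_l)_{l\in\mathcal Z}$, $|U_i|$ and all the $Q_l$ are independent. They are standard normal, except that $|U_i|$ is half-normal.

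Consider the following selection from the array $(U_l,Q_l)$. Keep up to $m$ indices with the largest $|U_l|$, and among those keep the $2d$ with the largest $|\alpha U_l+\alpha'Q_l|$. Let $\mathcal E_i$ be the event that $|U_i|,|Q_i|\le L$ and that $i$ is selected after its pair is replaced by $(|U_i|+3/L,\ |Q_i|+3/L)$. On $[3/L,L+3/L]$, each replaced entry has density at most $2e^4$ times the standard normal density. In an i.i.d.\ array, $i$ is selected with probability at most $2d/|\mathcal Z|$. So $\PP(\mathcal E_i)\le16e^8d/p$.

Suppose that $\theta\Gamma\le\sqrt{V_k}/(4L)$ and $i\in\supp H_s(x_k)$. Then $i$ is a candidate, so it passes the first stage of the selection. At most $s_0$ other indices that pass this stage are not candidates. By \eqref{close} and (b), every candidate $l$ has $|x_{k,l}-M_{k,l}|\le\sqrt{V_k}/L$. Since $\alpha+\alpha'\ge1$, a null candidate ranked above $i$ at the second stage has $|M_{k,l}|\ge|M_{k,i}|+3\sqrt{V_k}/L$, and hence $|x_{k,l}|>|x_{k,i}|$. There are fewer than $s$ such candidates. The rank of $i$ is therefore at most $s+s_0\le2d$, and $\mathcal E_i$ occurs.
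\end{proof}

\subsection*{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)--(ii)]
By Lemma~\ref{lem:big}, we may assume $s\le d$. Set
\[
\eta_*=\frac1{L^2T},\qquad m_*=\frac{L^9T^2}{s_0}.
\]
Consider only the first $T$ steps. An epoch is \emph{early} if all of its step sizes are at least $\eta_*$. The first epoch that is not early is the \emph{crossing} epoch. An early or crossing epoch is \emph{open} if $m<4d$, or if it is early with $m<m_*$ and $k-1>s_0/L^5$. Otherwise it is \emph{closed}. All these labels are known when the epoch starts.

In each early or crossing epoch, consider the signals that are zero at its start. \emph{Mark} such a signal $i$ if the epoch is open and $i$ is a candidate, or if the epoch is closed and $\mathcal E_i$ occurs. There are at most $T$ epochs, and at most $TL^5/s_0$ of them have $k>s_0/L^5$. So a given signal is marked with probability at most
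\begin{equation}\label{mark}
T\cdot\frac{Cd}{p}+\frac{TL^5}{s_0}\cdot\frac{2m_*}{p}.
\end{equation}
Under the hypothesis of (ii), every epoch has $m\ge m_j/2\ge m_*$, and the second term is absent.

Suppose that $T_{1/2}=t^*\le T$, so that $r_t>1/2$ for $t\le t^*$. We show that every unmarked signal $i$ has $|\beta_{t^*+1,i}|\le\theta/8$. By \eqref{half}, more than half of the signals must then be marked, and Markov's inequality with \eqref{mark} proves both statements.

\emph{Early epochs completed by step $t^*$.} We claim that $i$ is zero after each of them. In an open epoch it is not a candidate. In a closed epoch with $m\ge m_*$, Lemma~\ref{lem:wide}(b) gives $\theta\Gamma\le16L^{-3/2}\sqrt{V_k}$. In any other closed epoch, $k-1\le s_0/L^5$ and $c_u\le4L\eta_u$, so
\[
\theta\Gamma\le4L\theta\sqrt{(k-1)V_k}\le4L^{-3/2}\sqrt{V_k}.
\]
In both cases Lemma~\ref{lem:wide}(d) applies, and $i$ is zero after thresholding.

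\emph{The crossing epoch, if completed by step $t^*$.} If it is open, $i$ stays at zero. If it is closed and $\sqrt{V_k}>\theta/(32L)$, Lemma~\ref{lem:wide}(b) gives $\theta\Gamma\le256L^{-3/2}\sqrt{V_k}$, so $i$ ends at zero by part (d). Otherwise part (c) applies. In every case $i$ ends with magnitude at most $\theta/12$.

\emph{Step $t^*$ is a nonfinal step $u$ of an early or crossing epoch.} If the epoch is open, $i$ is zero. If it is closed, Lemma~\ref{lem:wide}(a) and $r_{t^*+1}\le1/2$ give $V_u\le2/m\le\theta^2/L^7$. Part (c) then gives $|\beta_{t^*+1,i}|\le\theta/12$.

\emph{Step $t^*$ follows the crossing epoch.} All steps after that epoch, up to $t^*$, have $\eta_t<\eta_*$ and $c_t\le4/(LT)$. Apply Lemma~\ref{lem:path} from the end of the crossing epoch, or from the last later zero of coordinate $i$. Using (C2) with weights $\eta_t\mathbf 1\{\eta_t<\eta_*\}$ and $T\ge s_0$,
\[
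|\beta_{t^*+1,i}|\le\frac\theta{12}+\frac{4\theta}L+L\eta_*\sqrt T\le\frac\theta{12}+\frac{5\theta}{L}\le\frac\theta8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We may assume $Tm\le p/2$. Then at least $p/2$ coordinates are zero throughout the first $T$ steps. A given signal is a candidate during these steps with probability at most $2Tm/p$. Apply \eqref{half} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iv)]
Again assume $s\le d$. We bound the number of coordinates that enter the support. Let
\[
f(x)=\sqrt d\,\bigl(1-e^{-|x|/\sqrt d}\bigr),\qquad \Phi_t=\sum_if(\beta_{t,i}/\eta_t)\in[0,d^{3/2}].
\]
The function $f$ is $1$-Lipschitz, and $f(x)+x^2/(2\sqrt d)$ is convex. Let $F_t(y)$ be the maximum of $\sum_{i\in A}f(\beta_{t,i}/\eta_t+y_i)$ over sets with $|A|\le s$ and $|A\setminus\supp(\beta_t)|\le m_t$. The maximum is attained by the set that the algorithm would keep if $\xi_tX_t$ were equal to $y$. Since $\eta_{t+1}\le\eta_t$ and $\|v_t\|_1\le\sqrt{2d}$,
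\[
\Phi_{t+1}\ge F_t(\xi_tX_t)\ge F_t(G_t)-h_t\sqrt{2d}.
\]
Put $D_t=F_t(G_t)-\sum_{i\in\supp(\beta_t)}f(\beta_{t,i}/\eta_t+G_{t,i})\ge0$. By Jensen's inequality, the sum has conditional mean at least $\Phi_t-\sqrt d/2$. As $\E h_t\le2$, we obtain $\E(\Phi_{t+1}-\Phi_t)\ge\E D_t-4\sqrt d$. Therefore
\begin{equation}\label{gain}
\sum_{t\le T}\E D_t\le d^{3/2}+4T\sqrt d\le5d^{3/2}.
\end{equation}

Let $\nu_t$ be the number of zero coordinates that would enter with $y=G_t$. Let $g_1\ge g_2\ge\cdots$ be the values $|G_{t,i}|$ at the zero coordinates. At most $\nu_t$ coordinates would be displaced, each with $|\beta_{t,i}/\eta_t+G_{t,i}|\le g_{\nu_t}$. So $D_t\ge\sum_{l\le\nu_t}\{f(g_l)-f(g_{\nu_t})\}$.

Set $K(g)=-\log\PP(|N(0,1)|>g)$. On $[0,L]$ we have $f'\ge1/2$ and $K'(g)\le g+1\le2L$. The $K(g_l)$ are exponential order statistics. By R\'enyi's representation, for each fixed $\nu$ the sum $\sum_{l\le\nu}\{K(g_l)-K(g_\nu)\}$ is a sum of $\nu-1$ independent standard exponentials. It is at least $\nu/2$ except with probability $e^{-c\nu}$. Take a union bound over $\nu\ge\sqrt d\ge L^{7/2}$, and include the event $g_1\le L$. With conditional probability at least $1-3p^{-9}$, this gives $D_t\ge(\nu_t-\sqrt d)/(8L)$. Hence $\E\nu_t\le8L\,\E D_t+\sqrt d+1$, and \eqref{gain} yields $\sum_{t\le T}\E\nu_t\le CLd^{3/2}$.

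Since $\xi_tX_t\in\{X_t,-X_t\}$, its conditional law is at most twice the standard Gaussian law. By exchangeability, a given zero coordinate enters at step $t$ with conditional probability at most $2\E(\nu_t\mid\F_{t-1})/(p-d)$. So a given signal enters by time $T$ with probability at most $CLd^{3/2}/p=O(T^{3/2}\log^6p/p)$. Apply \eqref{half} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), take $m=\lceil(s_0p^2\log^2p)^{1/3}\rceil$ in Theorem~\ref{thm:upper}(i), which gives $T_{1/2}\le C(s_0^2p)^{1/3}\log^{4/3}p$. With $T=\lfloor(s_0^2p)^{1/3}/\log^3p\rfloor$, both terms of \eqref{lower} are $O(\log^{-2}p)$.

For (ii), the upper bound is Theorem~\ref{thm:upper}(i). If $m\le p^{2/3}$, use Theorem~\ref{thm:lower}(iii) with $T=\lfloor p/(m\log p)\rfloor$. Otherwise use Theorem~\ref{thm:lower}(ii) with $T=\lfloor\sqrt m/\log^3p\rfloor$.

For (iii), use Theorem~\ref{thm:upper}(ii), and Theorem~\ref{thm:lower}(iv) with $T=\lfloor p^{2/3}/\log^5p\rfloor$.
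\end{proof}

\section{Proofs for Section~\ref{sec:warm}}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $k$ be as in \eqref{const} and $T=(J+1)k$. Suppose that $T_\delta>T$ on the good event. Put $\Lambda_g=\eta^{(g)}L\sqrt k$, so that $\sqrt p\,\Lambda_0\le\Lambda_J\le\kappa/8$. By \eqref{cbounds}, $c_t\le1$ for $t\le T$.

The noise term in Lemma~\ref{lem:path} is at most $\Lambda_0$ in block $0$ and at most $2\Lambda_g$ in block $g$. After block $0$ the iterates have at most $s_0$ nonzero entries. So the decomposition in \eqref{err} holds with
\[
\|e\|_2\le\max\{\sqrt p\,\Lambda_0,\ 2\sqrt{s_0}\,\Lambda_J\}\le\delta/4 .
\]
In particular $r_t\le2$. By \eqref{cbounds} and (C4), the $c_t$ in block $g$ sum to at least $\mu k\eta^{(g)}$, and $\mu k\eta^{(g)}\le b$.

At the end of block $0$, every large coordinate has magnitude at least $\kappa\mu k\eta^{(0)}/(1+b)-\Lambda_0\ge7\Lambda_0$. Every null has magnitude at most $\Lambda_0$, so all large coordinates survive. In a block $g\ge1$, a large coordinate that has survived so far has magnitude at least
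\[
\frac{\kappa\mu k\eta^{(g-1)}}{1+b}-2\Lambda_g\ge2\Lambda_g .
\]
Every candidate has magnitude at most $\eta^{(g)}L\le\Lambda_g$. Only the $s$ current members of the support can exceed $\Lambda_g$, so no large coordinate is ever deleted. Finally, $\Pi_{1,T+1}\le\exp(-\mu k\eta^{(J)})=\delta/4$. Thus $r_{T+1}\le3\delta/4$, a contradiction.
\end{proof}

\end{document}
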